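# A Short Proof of Replicability in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hira, Kau and Sorrell showed that their algorithm RepliCAL learns any finite class replicably, with label complexity linear in the disagreement coefficient and polylogarithmic in $1/\varepsilon$. We give a short, self-contained proof of this theorem for the same algorithm. One telescoping sum replaces the classification of thresholds as good or bad, along with the case analysis built on it. The proof also lowers the dependence on the replicability parameter from $\rho^{-4}$ to $\rho^{-2}$ and removes a factor $\log^4(1/\varepsilon)$, without boosting. The same sum gives their agnostic bound for a variant of their agnostic algorithm.

## 1 Introduction

Labels often cost far more than unlabeled examples, and an active learner saves on them by choosing which ones to request. A replicable learner (Impagliazzo et al., 2022) must usually return the same hypothesis when it is rerun on fresh data with the same random seed. This requirement makes passive learning more expensive, so one may ask whether the savings of active learning survive it.

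Hira, Kau and Sorrell (2026), HKS below, proved that they do. Their main theorem says that, in the realizable setting, RepliCAL replicably learns a finite class $C$ with disagreement coefficient $\Theta$ from

$$
O\!\left(\Theta\log\frac1\varepsilon\left[\frac{\log^2|C|\,\log\frac{\log(1/\varepsilon)}{\rho}\,\log^4\frac1\varepsilon}{\rho^4}+\log\frac{|C|\log(1/\varepsilon)}{\delta}\right]\right)\tag{1}
$$

labels. Here $\varepsilon$, $\delta$ and $\rho$ are the accuracy, confidence and replicability parameters. This paper gives a simpler proof.

### 1.1 Our Results

Theorem 1 establishes (1) for RepliCAL, and improves it to

$$
O\!\left(\Theta\log\frac1\varepsilon\left[\frac{\log^2|C|\,\log\log\frac1\varepsilon}{\rho^2}+\log\frac{|C|\log(1/\varepsilon)}{\delta}\right]\right).\tag{2}
$$

RepliCAL keeps the hypotheses whose estimated error is below a random threshold. We show that the chance of going wrong at a given threshold is at most a constant times the increase, at that threshold, in the logarithm of a smoothed count of hypotheses. These increases add up to $O(\log|C|)$. The complete proof is in Appendices B.1–B.4 and uses no result from earlier work.

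We add two complements, neither of which is needed for Theorem 1. Proposition 1 shows that a different realizable learner has only logarithmic dependence on $1/\rho$. Theorem 2 recovers and improves the agnostic bound of HKS, using a modified form of their algorithm ReplicA².

### 1.2 Related Work

RepliCAL combines the CAL algorithm of Cohn et al. (1994) with the random threshold and random ordering of Bun et al. (2023). The replicability proof of HKS follows that of Bun et al., and it is the only earlier proof of (1) that we know. Both proofs use the fact that the number of hypotheses below a threshold cannot grow quickly at many thresholds. Our Lemma 3 is a smoothed form of that observation.

Several other ingredients are known. Selecting by a shared random order is the min-hash method of Broder (1997). Logarithms of ball sizes also telescope in the analysis of the random metric partitions of Calinescu et al. (2001); see Fakcharoenphol et al. (2003) and Mendel and Naor (2007). Our accuracy proofs, like those of HKS, use the standard halving of the disagreement region (Hanneke, 2007; Balcan et al., 2009).

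For passive realizable learning, Larsen et al. (2026) proved a lower bound of order nearly $\log^{3/2}|C|$. Zhang (2026) obtained the optimal worst-case rate $(\rho^{-2}\log^2|C|+\log(1/\delta))/\varepsilon$ by sampling from smooth weights. Hopkins et al. (2025) select hypotheses replicably by correlated sampling from the exponential mechanism of McSherry and Talwar (2007). These are different selection rules from that of RepliCAL, for which our smoothing occurs only in the analysis. The soft minimum in Section 4 is borrowed from the exponential mechanism.

### 1.3 Organization

Section 2 fixes the model. Section 3 treats the realizable setting, Section 4 treats the agnostic setting, and Section 5 concludes. The appendices contain a table of symbols and all proofs.

## 2 Background

### 2.1 Active Learning Theory

Let $C$ be a finite class of at least two functions $X\to\{0,1\}$, and let $D$ be a distribution of labeled examples. Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$. Let $h^*$ minimize this error over $C$, and put $\nu=\mathrm{err}(h^*)$. In the realizable setting the labels come from a target $c\in C$, and we take $h^*=c$. A learner must return a hypothesis of error at most $\nu+\varepsilon$ with probability at least $1-\delta$.

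For $V\subseteq C$, let $DIS(V)$ be the set of points where two members of $V$ differ, and let $\Delta(V)$ be its probability. Let $B(h,r)=\{g\in C:\Pr[g(x)\ne h(x)]\le r\}$. The disagreement coefficient is $\Theta=\sup_{r>0}\Delta(B(h^*,r))/r$. Thus, for any $\Delta>0$,

$$
V\subseteq B\big(h^*,\Delta/(2\Theta)\big)\quad\Longrightarrow\quad\Delta(V)\le\Delta/2.\tag{3}
$$

We assume $\Delta(C)>0$, since otherwise no labels are needed. Then $\Theta\ge1$.

We use the model of HKS. Only labels are counted. The learner knows $\Theta$, can evaluate $\Delta(V)$, and can sample from $D$ conditioned on $DIS(V)$. In the agnostic setting it also knows $\nu$. We write $\widehat{\mathrm{err}}$ for empirical error on the current sample.

Throughout, $\varepsilon,\delta,\rho\in(0,1)$. Inside $O(\cdot)$, $\log x$ means $\max\{1,\ln x\}$.

### 2.2 Replicability in Learning

A learner is *$\rho$-replicable* if two runs with independent data and shared internal randomness return the same hypothesis with probability at least $1-\rho$.

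Order $C$ uniformly at random, and let $\mathrm{first}(V)$ be the earliest element of a nonempty set $V$. Two nonempty sets have the same first element exactly when the first element of their union lies in both. Hence

$$
\Pr[\mathrm{first}(V)\ne\mathrm{first}(G)]=\frac{|V\triangle G|}{|V\cup G|}\le\frac{|V\triangle G|}{|G|}.\tag{4}
$$

## 3 Replicable Active Realizable Learning

### 3.1 Algorithm

We restate RepliCAL, writing $M$ for the number of possible thresholds and $k$ for the number of labels per round.

> **Algorithm 1: RepliCAL (HKS).**
>
> The shared randomness is a uniform $i\in\{1,\dots,M\}$ and an independent uniform order on $C$.
>
> 1. Set $\tau=1/(8\Theta M)$, $v=(i-\frac12)\tau$ and $V=C$.
> 2. While $\Delta(V)\ge\varepsilon$, label $k$ fresh points from $DIS(V)$ and keep those $h\in V$ with $\widehat{\mathrm{err}}(h)\le v$.
> 3. Label $k$ fresh points from $DIS(V)$ and keep those $h\in V$ with $\widehat{\mathrm{err}}(h)\le\varepsilon v/\Delta(V)$.
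> 4. Return $\mathrm{first}(V)$.

Step 3 is skipped when $\Delta(V)=0$, because there is then nothing to sample.

### 3.2 Theoretical Analysis

Put $N=\lfloor\log_2(1/\varepsilon)\rfloor+2$ and $L=1+\ln N$.

**Theorem 1.** *In the realizable setting, suppose that*

$$
M\ge\frac{120\ln(5|C|)}{\rho},\qquad k\ge8\Theta\max\Big\{LM^2,\ \ln\frac{N|C|}{\delta}\Big\}.\tag{5}
$$

*Then RepliCAL is $\rho$-replicable. With probability at least $1-\delta$, it requests at most $Nk$ labels and returns a hypothesis of error less than $\varepsilon$. For the smallest integers $M,k$ satisfying (5), the label complexity is bounded by (2), and therefore by (1).*

The theorem also covers the larger parameters chosen by HKS. They take $M$ of order $\rho^{-2}\log|C|$ in their pseudocode, and $N^2$ times this in their proof. With suitable constants, either value satisfies (5) together with their sample size.

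The theorem follows from a lemma on accuracy and a lemma on replicability, both under (5). Let $T$ be the event that the loop runs at most $N-1$ times.

**Lemma 1.** *The event $T$ fails with probability at most $\min\{\delta,\rho/4\}$. On $T$, the output has error less than $\varepsilon$.*

**Lemma 2.** *The output differs from $\mathrm{first}(B(c,\varepsilon v))$ with probability less than $\rho/2$.*

The hypothesis named in Lemma 2 does not depend on the sample, so we only ever analyze one run. The lemma rests on the following fact about rounding.

**Lemma 3.** *Let $(a_h)_{h\in C}$ be real numbers, let $G_i=\{h:a_h\le i\}$, and suppose that $G_1\ne\emptyset$. Let $i$ be uniform in $\{1,\dots,M\}$, and let $V$ be a random nonempty subset of $C$ such that*

$$
\Pr[h\in V\triangle G_i\mid i]\le4\cdot2^{-|a_h-i|}\qquad\text{for all }h\text{ and }i.\tag{6}
$$

*If the order on $C$ is uniform and independent of $(i,V)$, then*

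$$
\Pr[\mathrm{first}(V)\ne\mathrm{first}(G_i)]\le\frac{28\ln(5|C|)}{M}.
$$

The proofs are in Appendices B.1–B.4.

### 3.3 Dependence on the Replicability Parameter

HKS apply a boosting procedure to bring the dependence on $\rho$ down to nearly $\rho^{-2}$. Bound (2) already improves on their boosted bound. If the algorithm may be changed, much more is true.

**Proposition 1.** *In the realizable setting there is a $\rho$-replicable learner that, with probability at least $1-\delta$, returns a member of $C$ with error at most $\varepsilon$ after requesting*

$$
O\!\left(\Theta\log|C|\,\log\frac{\log(|C|/\delta)}{\varepsilon\rho}+\Theta\log\frac1\delta\right)
$$

*labels. It needs neither $\Theta$ nor access to $\Delta$.*

The reason is that CAL recovers all labels of a sample with a number of queries logarithmic in the sample size. A crude passive replicable learner can then be run on those labels. Feeding inferred labels to a passive learner is an established idea (see Hanneke, 2012). The proof is in Appendix B.5.

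### 3.4 Comparison to the Original Proof

HKS call a threshold bad if it meets either of two growth conditions. They count the bad thresholds by grouping them into consecutive clusters. For a good threshold, they bound three kinds of misclassified hypotheses, convert two expectations into probability bounds, and bound the union of the two final version spaces from below. They then replace $\rho$ by $\rho/N$ to account for the rounds.

Lemma 3 replaces these steps with one inequality that holds at every threshold. It charges each threshold its actual risk, so no cutoff between good and bad is needed. This is why order $\rho^{-1}\log|C|$ thresholds suffice, and why the shorter proof gives the better bound.

## 4 Replicable Active Agnostic Learning

### 4.1 Algorithm

We modify ReplicA² in two ways. The loop becomes a version of A² (Balcan et al., 2009) with a fixed threshold and noise bound $\nu+\varepsilon$. The last step measures excess error from a soft minimum of the empirical errors. We make no claim about the unmodified ReplicA².

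Let $\Delta_0=8\Theta(\nu+\varepsilon)$, and let $N'$ be the least positive integer with $2^{-N'}<\Delta_0$. Put $M=\lceil120\ln(5|C|)/\rho\rceil$, $\tau=\varepsilon/(4M)$, $\beta=\min\{\delta,\rho\}/4$, and

$$
k=\Big\lceil32\Theta^2\ln\frac{2N'|C|}{\beta}\Big\rceil,\qquad
k'=\Big\lceil\frac{16\Delta_0^2}{\varepsilon^2}\max\Big\{M^2,\ \ln\frac{2|C|}\delta\Big\}\Big\rceil.
$$

> **Algorithm 2.**
>
> The shared randomness is as in Algorithm 1. Start with $V=C$.
>
> 1. While $\Delta(V)\ge\Delta_0$, label $k$ fresh points from $DIS(V)$ and keep those $h\in V$ with $\widehat{\mathrm{err}}(h)\le1/(4\Theta)$.
> 2. Label $k'$ fresh points from $DIS(V)$ and put $\hat e(h)=\Delta(V)\,\widehat{\mathrm{err}}(h)$. If $\Delta(V)=0$, put $\hat e=0$ without sampling.
> 3. Compute $\hat R_h=\sum_{g\in V}e^{(\hat e(h)-\hat e(g))/\tau}$, and keep those $h\in V$ with $\ln\hat R_h\le M+i$.
> 4. Return $\mathrm{first}(V)$, or any hypothesis if $V$ is empty.

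### 4.2 Theoretical Analysis

**Theorem 2.** *Algorithm 2 is $\rho$-replicable. With probability at least $1-\delta$, it returns a hypothesis of error at most $\nu+\varepsilon$ after requesting*

$$
O\!\left(\Theta^2\Big(N'+\frac{\nu^2}{\varepsilon^2}\Big)\Big(\log\frac{N'|C|}{\delta}+\frac{\log^2|C|}{\rho^2}\Big)\right)
$$

*labels, where $N'=O\big(\log\frac1{\Theta(\nu+\varepsilon)}\big)$.*

This implies the label bound in Theorem 2 of HKS, which has $\rho^{-4}\log\frac1\rho\log^4\frac1{\Theta\nu}$ where ours has $\rho^{-2}$. We again treat accuracy and replicability separately, with proofs in Appendix C.

**Lemma 4.** *Except with probability $\beta$, the loop ends within $N'$ rounds and retains every hypothesis of error at most $\nu+\varepsilon$. Given any such outcome, the output has error at most $\nu+\varepsilon$ except with probability $\delta/2$.*

**Lemma 5.** *Two runs of Algorithm 2 with shared randomness disagree with probability less than $\rho$.*

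## 5 Conclusions and Future Work

The replicability of RepliCAL follows from a tail bound for each hypothesis and one telescoping sum. Lemma 3 makes no reference to learning, so it may also shorten other arguments that use a random threshold.

Proposition 1 shows that polynomial dependence on $1/\rho$ is unnecessary in the realizable setting. We have not determined the optimal label complexity in either setting, and we have not considered infinite classes.

## Appendix A: Symbols

| Symbol | Meaning |
|---|---|
| $V$, $\Delta(V)$ | Version space and the mass of its disagreement region |
| $\Theta$, $\nu$ | Disagreement coefficient and optimal error |
| $M$, $i$, $\tau$ | Number of thresholds, shared index, and spacing |
| $N$, $N'$ | Bounds on the number of rounds |
| $k$, $k'$ | Labels per round |
| $a_h$ | True position of $h$ on the threshold grid |
| $G_i$ | Hypotheses whose true position is at most $i$ |

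## Appendix B: Replicable Active Realizable Learning

We begin with two observations used for both Lemma 1 and Lemma 2.

**A Chernoff bound.** Let $Y$ be the average of $k$ i.i.d. variables in $[0,1]$ with mean $\mu$. Say that $Y$ *crosses* a level $v>0$ if $\mu\le v<Y$ or $Y\le v<\mu$. Then

$$
\Pr[Y\text{ crosses }v]\le\exp\big(-sk|\mu-v|+s^2kv\big)\qquad\text{for }0<s\le\tfrac12.\tag{7}
$$

Indeed, for $t\ge-\frac12$ we have $\ln(1+t)\ge t-t^2$, and $(1+t)^z\le1+tz$ for $z\in[0,1]$. Therefore

$$
\mathbb E\,(1+t)^{k(Y-v)}\le\exp\big(tk(\mu-v)+t^2kv\big).
$$

Apply Markov's inequality, with $t=s$ if $\mu\le v$ and with $t=-s$ otherwise.

**Every round applies the same test.** Consider a round of step 2 or step 3, and write $\Delta=\Delta(V)$. A hypothesis $h\in V$ is kept exactly when its score

$$
Y_h=\frac{\Delta}{\max\{\Delta,\varepsilon\}}\,\widehat{\mathrm{err}}(h)
$$

is at most $v$. The target has score $0$ and is never removed, so members of $V$ err only inside $DIS(V)$. Given the past, $Y_h$ is therefore an average of $k$ i.i.d. variables in $[0,1]$ with mean

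$$
\mu_h=\frac{\mathrm{err}(h)}{\max\{\Delta,\varepsilon\}}.\tag{8}
$$

### B.1 Proof of Lemma 1

In a round of the loop, any $h\in V$ with $\mathrm{err}(h)>\Delta/(2\Theta)$ has $\mu_h>1/(2\Theta)$, whereas $v<1/(8\Theta)$. By (7) with $s=\frac12$, it survives with probability at most $e^{-5k/(32\Theta)}\le e^{-k/(8\Theta)}$. If no such $h$ survives, then $\Delta$ is at least halved, by (3).

After $N-1$ halvings we have $\Delta<\varepsilon$. So $T$ fails with probability at most $N|C|e^{-k/(8\Theta)}$, which is at most $\delta$ by (5). It is also at most $\rho/4$, because $LM^2\ge L+M\ge\ln N+\ln(4|C|/\rho)$.

When the loop ends, every $h\in V$ has $\mathrm{err}(h)\le\Delta(V)<\varepsilon$. ∎

### B.2 Proof of Lemma 2

Put $a_h=\mathrm{err}(h)/(\varepsilon\tau)+\frac12$. Then $G_i=B(c,\varepsilon v)$ and $c\in G_1$. Let $V^*$ be the final version space if $T$ holds, and let $V^*=G_i$ otherwise. We verify (6) for $V^*$.

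Fix $i$ and $h$, and let $x=|a_h-i|$, so that $|\mathrm{err}(h)/\varepsilon-v|=\tau x$. Suppose that $h\in V^*\triangle G_i$. Then $T$ holds, so there are at most $N$ rounds.

- If $h\in G_i$, some round removed it. By (8), $\mu_h\le\mathrm{err}(h)/\varepsilon=v-\tau x$ in that round.
- If $h\notin G_i$, it has positive error and survived alongside $c$. So step 3 was executed and kept it. By (8), $\mu_h=v+\tau x$ in that round.

Either way, in one of the first $N$ rounds $Y_h$ crossed $v$ while $|\mu_h-v|\ge\tau x$.

Apply (7) to each round, conditionally on its past, with $s=L/(k\tau)$. Since $k\tau\ge LM$ and $v\le M\tau$, we have $s\le1/M\le\frac12$ and $s^2kv\le L$. Using $N\le e^L$ and $L\ge1$, we obtain

$$
\Pr[h\in V^*\triangle G_i\mid i]\le\min\{1,Ne^{L(1-x)}\}\le\min\{1,e^{L(2-x)}\}\le4\cdot2^{-x}.
$$

The order is used only in step 4, so it is independent of $(i,V^*)$. By Lemmas 1 and 3, the output differs from $\mathrm{first}(G_i)$ with probability at most

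$$
\frac\rho4+\frac{28\ln(5|C|)}M<\frac\rho2.\qquad∎
$$

### B.3 Proof of Lemma 3

Define

$$
w_i=\sum_{h\in C}2^{-|a_h-i|},\qquad Z_i=1+w_1+\dots+w_i,\qquad Z_0=1.
$$

By summing geometric series, each hypothesis contributes at most $4$ to $Z_i$. A hypothesis outside $G_i$ contributes at most twice its term in $w_i$, because its terms halve as the index decreases from $i$. Since $|G_i|\ge1$, it follows that

$$
Z_M\le5|C|\qquad\text{and}\qquad Z_i\le1+4|G_i|+2w_i\le7\max\{|G_i|,w_i\}.
$$

By (4), (6) and the inequality $1-z\le\ln(1/z)$,

$$
\Pr[\mathrm{first}(V)\ne\mathrm{first}(G_i)\mid i]
\le\min\Big\{1,\frac{4w_i}{|G_i|}\Big\}
\le\frac{4w_i}{\max\{|G_i|,w_i\}}
\le\frac{28w_i}{Z_i}
\le28\ln\frac{Z_i}{Z_{i-1}}.
$$

The average over $i$ telescopes to $28\ln(Z_M)/M\le28\ln(5|C|)/M$. ∎

### B.4 Proof of Theorem 1

Lemma 1 gives the accuracy and the bound of $Nk$ labels. Two runs share $v$ and the order, so by Lemma 2 they both return $\mathrm{first}(B(c,\varepsilon v))$ with probability greater than $1-\rho$. Substituting the smallest $M$ and $k$ into $Nk$ gives (2). ∎

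Every outcome outside $T$ was counted as a failure. One may therefore cut the loop off after $N-1$ rounds, which makes the label bound hold with certainty.

### B.5 Proof of Proposition 1

Here and in Appendix C we use the inequalities of Hoeffding (1963). If $\xi$ is the centered average of $n$ i.i.d. variables in an interval of length $\ell$, then for all real $t$ and all $u>0$,

$$
\mathbb E\,e^{t\xi}\le e^{t^2\ell^2/(8n)},\qquad\Pr[\xi\ge u]\le e^{-2nu^2/\ell^2}.\tag{9}
$$

**The learner.** Put $M=\lceil2\ln|C|/\rho\rceil$, $\tau=\varepsilon/M$, $\beta=\min\{\delta,\rho\}/4$ and $n=\lceil2\tau^{-2}\ln(2|C|/\beta)\rceil$. Read $n$ unlabeled points in turn, maintaining the set $V$ of hypotheses consistent with the labels so far. Query a point only if it lies in $DIS(V)$. Otherwise its label is the common value of $V$, since $c\in V$. With shared $i$ and order as before, return the first $h\in C$ whose empirical error on all $n$ points is at most $(i-\frac12)\tau$.

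**Accuracy and replicability.** Let $B_j=B(c,j\tau)$. By (9), except with probability $\beta$, every empirical error is within $\tau/2$ of the true error. The accepted set then lies between $B_{i-1}$ and $B_i$, so the output has error at most $\varepsilon$.

Two such runs agree whenever $\mathrm{first}(B_i)\in B_{i-1}$. This event fails with probability

$$
\frac1M\sum_{i=1}^M\Big(1-\frac{|B_{i-1}|}{|B_i|}\Big)\le\frac1M\sum_{i=1}^M\ln\frac{|B_i|}{|B_{i-1}|}\le\frac\rho2.
$$

The runs therefore disagree with probability at most $2\beta+\rho/2\le\rho$.

**Labels.** For the analysis, extend the stream indefinitely and group the queries into blocks of $q=\lceil4\Theta\ln(2|C|)\rceil$. A block succeeds if it at least halves $\Delta(V)$. Once $\Delta(V)=0$, count the current block and all later ones as successes.

Suppose that a block starts at mass $\Delta$. Each query is drawn from $D$ conditioned on the current disagreement region. It therefore removes a given surviving $h$ of error above $\Delta/(2\Theta)$ with probability at least $1/(2\Theta)$. By (3), given the past, the block fails with probability at most $|C|e^{-q/(2\Theta)}\le1/(4|C|)$.

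Let $J=\lceil\log_2n\rceil$ and $F=J+\lceil\ln(1/\beta)/\ln(2|C|)\rceil$. The probability that at least $F$ of the first $J+F$ blocks fail is at most $2^{J+F}(4|C|)^{-F}\le\beta$. Otherwise $\Delta(V)\le1/n$ after at most $q(J+F)$ queries.

Let $Q$ count the queries among the first $n$ points that are made while $\Delta(V)\le1/n$. Then $\mathbb E\,2^Q\le(1+1/n)^n\le e$, so $Q\le\log_2(e/\beta)$ except with probability $\beta$.

Thus, except with probability $3\beta\le\delta$, the output is accurate and the learner uses $O(\Theta\log|C|\log n+\Theta\log(1/\beta))$ labels. Substituting $n$ and $\beta$ gives the stated bound. ∎

## Appendix C: Replicable Active Agnostic Learning

### C.1 Proof of Lemma 4

By (9), except with probability $2N'|C|e^{-k/(32\Theta^2)}\le\beta$, every empirical error in the first $N'$ rounds of the loop is within $1/(8\Theta)$ of the corresponding error conditioned on $DIS(V)$. Assume this, and consider a round with $\Delta=\Delta(V)\ge\Delta_0$.

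A hypothesis of error at most $\nu+\varepsilon$ has conditional error at most $1/(8\Theta)$, so it survives. In particular $h^*$ survives. Any survivor has conditional error at most $3/(8\Theta)$ and agrees with $h^*$ outside $DIS(V)$, so it lies in $B(h^*,\Delta/(2\Theta))$. By (3), $\Delta$ is at least halved. This proves the first assertion.

Now fix an outcome $V$ of the loop as in that assertion. For $h,g\in V$, let

$$
\xi_{hg}=\hat e(h)-\hat e(g)-\big(\mathrm{err}(h)-\mathrm{err}(g)\big).
$$

The hypotheses $h$ and $g$ agree outside $DIS(V)$. Hence $\xi_{hg}$ is a centered average of $k'$ i.i.d. variables in an interval of length $2\Delta_0$, and is identically zero if $\Delta(V)=0$. By (9) and the choice of $k'$,

$$
\mathbb E\,e^{\pm\xi_{hg}/\tau}\le2,\qquad\Pr[\xi_{hg}\le-\varepsilon/2]\le\frac{\delta}{2|C|}.\tag{10}
$$

Step 3 keeps a minimizer of $\hat e$, since such a hypothesis has $\hat R_h\le|C|\le e^M$. Every kept $h$ satisfies

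$$
\hat e(h)-\hat e(h^*)\le\tau\ln\hat R_h\le\varepsilon/2.
$$

If also $\mathrm{err}(h)>\nu+\varepsilon$, then $\xi_{hh^*}<-\varepsilon/2$. A union bound using (10) completes the proof. ∎

### C.2 Proof of Lemma 5

Define

$$
R_h=\sum_{g\in C}e^{(\mathrm{err}(h)-\mathrm{err}(g))/\tau},\qquad a_h=\ln R_h-M.
$$

These numbers do not depend on the sample, and $h^*\in G_1$ because $R_{h^*}\le|C|$. Fix $i$ and an outcome $V$ of the loop as in Lemma 4. We verify (6) for the set kept in step 3.

If $h\notin V$, then $\ln R_h\ge(\mathrm{err}(h)-\nu)/\tau>4M$. So $h$ lies in neither $G_i$ nor the kept set.

If $h\in V$, let $R_h'$ be the sum defining $R_h$, restricted to $g\in V$. Each omitted term is at most $e^{-4M}\le1/|C|$ times the term for $h^*$, so $R_h'\le R_h\le2R_h'$. The ratio $\hat R_h/R_h'$ is a fixed convex combination of the variables $e^{\xi_{hg}/\tau}$. By convexity, its reciprocal is at most the same combination of the variables $e^{-\xi_{hg}/\tau}$. Hence (10) gives

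$$
\mathbb E[\hat R_h/R_h]\le2,\qquad\mathbb E[R_h/\hat R_h]\le4.
$$

Removing an $h\in G_i$ requires the first ratio to be at least $e^{|a_h-i|}$. Keeping an $h\notin G_i$ requires the same of the second ratio. Markov's inequality now gives (6).

As in Appendix B.2, replace the final set by $G_i$ when the loop fails, and apply Lemma 3. A run misses $\mathrm{first}(G_i)$ with probability at most $\beta+28\ln(5|C|)/M<\rho/2$. A union bound over the two runs finishes the proof. ∎

### C.3 Proof of Theorem 2

Lemma 5 gives replicability. By Lemma 4, except with probability $\beta+\delta/2\le\delta$, the output is accurate and at most $N'k+k'$ labels are requested. Substituting $k$ and $k'$, and using $\log(1/\rho)=O(\rho^{-2})$, gives the stated bound. ∎
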